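# TOEPLITZ MATRIX BASED ERROR CORRECTION UNDER ARBITRARY DISTURBANCES: SPECTRAL LINES AND EXACT ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_1$ identification of $m$ system parameters from $n$ outputs, with a white Gaussian input and an arbitrary disturbance that does not depend on the input. For a matrix with independent Gaussian entries, only the number of outliers affects exact recovery. We ask whether their arrangement in time matters for a Toeplitz matrix. It does, through the spectral lines of their sign sequence. The transition occurs when the number of clean outputs is of order $\sqrt{mn}$, and we find the limiting probability of recovery there. For stationary ergodic signs and growing $m$, the threshold is sharp if and only if there are no spectral lines. When noise is also present, we determine the asymptotic size and direction of the estimation error for every disturbance. This gives exact convergence rates and, for fixed $m$, a necessary and sufficient condition for consistency. The results allow $m\le n/(\log n)^{\nu}$ for any $\nu>2$.

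## 1. Introduction

A linear system with parameter vector $x\in\mathbb R^m$, driven by an input $h$ and observed $n\ge m$ times, produces

$$y=Hx+e+w,\qquad H_{ij}=h_{i+j-m}.\tag{1.1}$$

Up to the order of its columns, $H$ is Toeplitz. Throughout, $h_{-m+2},\dots,h_n$ are i.i.d. $N(0,1)$. The vector $e$ holds the outliers and $w$ is the observation noise. We call $d=e+w$ the *disturbance*. It is deterministic, or random and independent of $h$. The estimate $\hat x$ is any solution of

$$\min_z\ \|y-Hz\|_1.\tag{1.2}$$

For fixed $m$, Xu, Bai and Cho [1, 2] proved that (1.2) corrects any given outlier vector that leaves a positive fraction of the outputs clean. They also proved consistency when, for every $t>0$, a positive fraction of the $|d_i|$ lie below $t$. Their simulations showed different convergence speeds for different noise distributions, which they did not quantify.

More is known for matrices with independent Gaussian entries. There, exact recovery has a sharp threshold [3], which lies at $\sqrt{\pi mn/2}$ clean outputs when $1\ll m\ll n$. Exact errors are known for $m$ proportional to $n$ [4]. Guarantees with a vanishing fraction of clean outputs appear in [5, 6]. Those of [5], for the Huber loss, are of optimal order. They extend to general well-spread matrices if the noise is independent and symmetric. For fixed $m$, Knight [7] found limit laws for (1.2) under independent noise of median zero, including densities that vanish at zero. For Toeplitz matrices, least squares with independent noise is analyzed in [8] when $n\gtrsim m\log m$.

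The rows of an i.i.d. Gaussian matrix can be permuted and negated without changing its law. Hence the positions and signs of the outliers are irrelevant. A Toeplitz matrix has no such symmetry, and sensor faults are often one-signed or periodic. *Does the arrangement of the disturbance in time change what (1.2) can recover, and if so, how?*

We answer this with two quantities. Let $s_i=\operatorname{sign}(d_i)$, with $\operatorname{sign}(0)=0$, and let $n_0$ be the number of zeros of $d$. Put

$$v=H^Ts,\qquad V=\sqrt{\pi/2}\,\|v\|_2,\qquad N(t)=\sum_{i=1}^n e^{-d_i^2/(2t^2)},\qquad N(0)=n_0 .$$

Our main result is that, for every disturbance,

$$N(\|\hat x-x\|_2)=(1+o_P(1))\max\{n_0,V\},\tag{1.3}$$

and the error points asymptotically along $v$. Recovery is exact when $V$ is below $n_0$ by a small margin.

The function $N$ depends only on the magnitudes $|d_i|$, and not on their order. The vector $v$ is centered Gaussian, with covariance $R_{jk}=\sum_{i\le n-|j-k|} s_is_{i+|j-k|}$. Thus $\|v\|_2^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are the eigenvalues of $R$, and they sum to $m(n-n_0)$. Each spectral line of the signs produces a weight of order $mn$, and then $V$ does not concentrate.

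In compressed sensing the Gaussian threshold has proved to be widely universal. It holds for matrices with independent entries [9, 10] and for subsampled orthogonal transforms [11]. In the regime considered here, Toeplitz matrices share it only for signs without spectral lines. It is classical that the spectrum of a disturbance enters the covariance of least squares [12]. To our knowledge, neither its effect on exact recovery nor the law (1.3) has been established before.

Section 2 treats outliers alone and develops the main tool. Section 3 proves (1.3) and derives its consequences. Section 4 evaluates the formulas and says what remains open.

We write $C$ for absolute constants that may change from line to line. The letter $g$ denotes a standard Gaussian variable and $\Phi$ its distribution function. For a failure probability $\delta\in(0,1)$, we set

$$\kappa=\sqrt{2/\pi},\qquad L=1+\log(n/m),\qquad \Delta=m\big(L^2+\log(n/\delta)\big).$$

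## 2. With Outliers Alone

Here $w=0$. We say that (1.2) *succeeds* if $x$ is its unique solution.

**Theorem 2.1.** *For all $n\ge m\ge1$ and every $e\in\mathbb R^n$, the following holds with probability at least $1-\delta$. If $V<n_0-C\sqrt{n_0\Delta}$, then (1.2) succeeds. If $V>n_0+C\sqrt{n_0\Delta}$, then $x$ is not a solution of (1.2).*

Let $(\sigma_i)$ be a stationary ergodic $\pm1$ sequence. Its spectral measure $\mu$ is the probability measure on the circle $(-\pi,\pi]$ with $E\sigma_0\sigma_j=\int e^{\mathrm ij\omega}d\mu$. The atoms of $\mu$ are its *spectral lines*. Take an independent standard Gaussian $g_\omega$ for each atom, and define

$$Q=1+\sum_\omega\mu(\{\omega\})\,(g_\omega^2-1).$$

**Theorem 2.2.** *Suppose that $m\to\infty$, $m\log^2n=o(n)$ and $n_0/\sqrt{\pi mn/2}\to c\in(0,\infty)$.*

*(a) Let $(\sigma,e)$ be independent of $h$. Suppose $e$ has $n_0$ zeros, placed anywhere, and $\operatorname{sign}(e_i)=\sigma_i$ elsewhere. If $\mu$ has an atom, the probability of success tends to $P(Q<c^2)$, which is continuous in $c$ and always less than $1$. If $\mu$ has no atom, it tends to $0$ for $c<1$ and to $1$ for $c>1$.*

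*(b) If $c\ge1.25$, the smallest probability of success over all $e$ with $n_0$ zeros tends to $2\Phi(c)-1$. Outliers of a single sign attain this limit.*

**Remark.** Since $EV^2\le\pi mn/2$, Theorem 2.1 shows that any fixed fraction $\beta<1$ of outliers is corrected with high probability once $m\log n=o(n)$. This extends Theorem 2.6 of [1] from fixed $m$.

The proof requires an estimate of $H\theta$ that holds for all unit vectors $\theta$. A single net, as used in [1], is too coarse when $m$ is large. It has $e^{\Theta(m)}$ points, while a narrowband $\theta$ produces only about $n/m$ independent outputs.

Instead, we describe $\theta$ one frequency band at a time, beginning with the strongest bands. A strong band amplifies changes in the input, but there are few such bands, so their description reveals little about the input. We then replace the input in each band by a nearby vector that is exactly Gaussian.

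The passage to frequencies is standard for random Toeplitz matrices [13]. Grouping by magnitude is in the spirit of [14]. Combining conditioning with transport is Marton's idea [15], and bounding selection bias by information follows [16]. For independent rows, uniform Wasserstein estimates of marginals appear in [17]. We use Talagrand's transport inequality in the following form.

**Theorem 2.3** (Talagrand [18]). *Let $\xi$ be a random vector whose density with respect to the standard Gaussian measure is at most $A$. Put $\xi'_j=\Phi^{-1}(F_j(\xi_j))$, where $F_j$ is the conditional distribution function of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$. Then $\xi_j'$ is $N(0,1)$ and independent of $\xi_1,\dots,\xi_{j-1}$, and $E\|\xi-\xi'\|_2^2\le2\log A$.*

Talagrand's coordinatewise proof bounds the cost by twice the relative entropy, which is at most $2\log A$.

For $\theta\in\mathbb R^m$, let $\hat\theta(\omega)=\sum_j\theta_je^{\mathrm i\omega(j-m)}$. Partition $[0,\pi]$ into $4m$ intervals of equal length, called *cells*.

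**Lemma 2.4.** *To every unit vector $\theta$ and every cell $I$ one can measurably assign an integer level $p_I\ge0$ and a record, with the following properties.*

1. *$\sum_I4^{p_I}\le80m$.*
2. *All records belong to a fixed set of size at most $e^\Lambda$, where $\Lambda=C(L^2+\log n)$.*
3. *The record determines $I$, $p_I$ and a function $\tilde\theta$ on $I$, real at $0$ and $\pi$, such that on $I$*
$$|\tilde\theta|\le|\hat\theta|\le3\cdot2^{p_I},\qquad|\tilde\theta-\hat\theta|\le2\gamma\,2^{p_I},\qquad\text{where }\gamma=m/n .$$

**Proof.** Let $\omega_I$ be the midpoint of $I$. Taylor expansion gives

$$\hat\theta(\omega)=\sum_{r\ge0}b_{I,r}\frac{(\mathrm im(\omega-\omega_I))^r}{r!},\qquad b_{I,r}=\sum_j\theta_j\Big(\frac{j-m}m\Big)^re^{\mathrm i\omega_I(j-m)} .$$

The midpoints lie in a grid of $8m$ equally spaced points on the circle. Parseval's identity therefore gives $\sum_I|b_{I,r}|^2\le8m$ for each $r$.

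Put $B_I^2=1+\sum_r2^{-r}|b_{I,r}|^2$, so that $\sum_IB_I^2\le20m$. Let $p_I$ be the least integer with $2^{p_I}\ge B_I$. This gives property 1.

On $I$ we have $m|\omega-\omega_I|\le1/2$. Hence the $r$-th term of the expansion is at most $2^{p_I}2^{-r/2}/r!$ in modulus, and $|\hat\theta|\le3\cdot2^{p_I}$.

Keep the first $O(L)$ terms, so that the tail is at most $\gamma2^{p_I}/2$. The numbers $2^{-p_I-r/2}b_{I,r}$ lie in the unit disc. Round their real and imaginary parts to multiples of $\gamma/8$. The resulting polynomial $\psi$ satisfies $|\psi-\hat\theta|\le\gamma2^{p_I}$ on $I$.

The record consists of $I$, $p_I$ and the rounded numbers. There are $O(L)$ such numbers, each with $e^{O(L)}$ possible values. This gives property 2.

Finally, replace $\psi$ by its real part at $0$ and $\pi$, where $\hat\theta$ is real. Obtain $\tilde\theta$ by reducing the modulus of $\psi$ to $(|\psi|-\gamma2^{p_I})_+$. This gives property 3. ∎

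The next lemma is the main tool. It says that the outputs are close to Gaussian even when the direction $\theta$ is chosen after seeing the input.

**Lemma 2.5.** *Let $\mathcal E$ be an event determined by $h$, with probability at least $q>0$, and let $\theta=\theta(h)$ be a measurable unit vector. Then there are random variables $X_1,\dots,X_n$, each $N(0,1)$ conditionally on $\mathcal E$, such that*

$$E\Big[\sum_{i=1}^n\big((H\theta)_i-X_i\big)^2\,\Big|\,\mathcal E\Big]\le Cm\big(L^2+\log(n/q)\big).$$

**Proof.** All probabilities and expectations in this proof are conditional on $\mathcal E$.

*Step 1: decomposition by level.* Index $h$ by the integers modulo $M=n+m-1$. Then $H\theta$ consists of $n$ coordinates of $Th$, where $T$ is the circulant matrix defined by $(Th)_i=\sum_j\theta_jh_{i+j-m}$. Its eigenvalues are $\hat\theta(\omega)$, for $\omega\in\Omega=\frac{2\pi}M\mathbb Z\cap(-\pi,\pi]$. Also, $M^{-1}\sum_\Omega|\hat\theta|^2=1$.

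Give each $\omega\in\Omega$ the level of the cell containing $|\omega|$. The levels lie between $0$ and $J=\lfloor\log_4(80m)\rfloor$. Let $W_p\subset\mathbb R^M$ be spanned by the sines and cosines whose frequencies have level $p$. These subspaces are orthogonal, are invariant under $T$, and together span $\mathbb R^M$. Write $h^p$ for the projection of $h$ onto $W_p$.

A cell accounts for at most $3M/m$ frequencies, so

$$\sum_p4^p\dim W_p\le240M.\tag{2.1}$$

*Step 2: replacing each level by a Gaussian vector.* Let $\Theta_p$ list the records of the cells of level at least $p$, in the order of the cells, and let $k_p$ be their number. Assign the weight $2^{-k-1}e^{-\Lambda k}$ to each list of length $k$. These weights sum to at most $1$. Hence the Shannon entropy satisfies

$$\operatorname{Ent}(\Theta_p)\le(\Lambda+\log2)\,Ek_p+\log2 .$$

Condition further on $\Theta_p=\vartheta$. The subspaces $W_J,\dots,W_p$ are now fixed. The vector $(h^J,\dots,h^p)$ has density at most $1/(qP(\Theta_p=\vartheta))$ with respect to the standard Gaussian measure on their sum.

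Apply Theorem 2.3 in an orthonormal basis that lists $W_p$ last, and call the last block of the resulting vector $g^p$. Then $g^p$ is a function of $(\Theta_p,h^J,\dots,h^p)$. It is standard Gaussian on $W_p$ conditionally on the $\sigma$-field $\mathcal F_p$ generated by $(\Theta_p,h^J,\dots,h^{p+1})$. Averaging over $\vartheta$ gives

$$E\|h^p-g^p\|_2^2\le2\operatorname{Ent}(\Theta_p)+2\log(1/q).$$

By property 1, both $\sum_p4^pk_p$ and $\sum_{p\le J}4^p$ are at most $\frac43\cdot80m$. Therefore

$$\sum_p4^pE\|h^p-g^p\|_2^2\le Cm\big(L^2+\log(n/q)\big).\tag{2.2}$$

*Step 3: construction of $X$.* Extend $\tilde\theta$ to negative frequencies by conjugation. Let $A_p$ be the real circulant matrix with eigenvalues $\tilde\theta(\omega)$ at the frequencies of level $p$, and $0$ at the others. It is determined by $\Theta_p$. Given $\mathcal F_p$, each coordinate of $A_pg^p$ is centered Gaussian with variance

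$$\rho_p^2=M^{-1}\sum_{\omega\text{ of level }p}|\tilde\theta(\omega)|^2 .$$

Put $\rho^2=\sum_p\rho_p^2$. Property 3 and (2.1) give $0\le1-\rho^2\le C\gamma$. Take one more standard Gaussian $g_*$, independent of $h$, and define

$$X=\sum_pA_pg^p+\sqrt{1-\rho^2}\,g_*\mathbf 1 .$$

Let $\mathcal F_{-1}$ be generated by $h$. Then $\mathcal F_J\subset\dots\subset\mathcal F_0\subset\mathcal F_{-1}$, and $g^p$ is $\mathcal F_{p-1}$-measurable. Thus $X_i$ is a sum of conditionally Gaussian martingale increments whose conditional variances add up to exactly $1$. Successive conditioning gives $E\exp(\mathrm iuX_i+u^2/2)=1$ for every real $u$. Hence $X_i$ is $N(0,1)$.

*Step 4: the distance.* We have

$$Th-X=\sum_pT(h^p-g^p)+\sum_p(T-A_p)g^p-\sqrt{1-\rho^2}\,g_*\mathbf 1 .$$

In each sum the $p$-th term lies in $W_p$, so the terms are orthogonal. The first sum has squared norm at most $9\sum_p4^p\|h^p-g^p\|_2^2$, which is controlled by (2.2). The second has squared norm at most $4\gamma^2\sum_p4^p\|g^p\|_2^2$. By (2.1), the mean of this is at most $C\gamma^2M\le Cm$. The last term has mean squared norm at most $C\gamma M\le Cm$. ∎

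We turn this lemma into uniform bounds by the following *conditioning argument*. Suppose that

$$\big|E[F(h,\theta(h))\mid\mathcal E]-G\big|\le B$$

for every choice of $\theta(h)$ and every event $\mathcal E$ of probability at least $q$. Then $\sup_\theta|F(h,\theta)-G|\le B$ with probability at least $1-2q$.

Indeed, otherwise one of the events $\{\exists\theta:F>G+B\}$ and $\{\exists\theta:F<G-B\}$ has probability above $q$. Choosing $\theta(h)$ to be a witness on that event gives a contradiction. The functions $F$ below are semialgebraic in $(h,\theta)$, so the witness can be chosen measurably.

**Proof of Theorem 2.1.** Let $\overline K$ be the set of zeros of $e$. In Lemma 2.5 we have $E[|X_i|\mid\mathcal E]=\kappa$. Apply the Cauchy–Schwarz inequality and the conditioning argument with $q=\delta/2$. With probability at least $1-\delta$,

$$\sup_{\|\theta\|_2=1}\Big|\,\|(H\theta)_{\overline K}\|_1-\kappa n_0\Big|\le C\sqrt{n_0\Delta}.$$

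The derivative of the convex objective (1.2) at $x$ in the direction $\theta$ is

$$\|(H\theta)_{\overline K}\|_1-\langle v,\theta\rangle .$$

Recall that $\|v\|_2=\kappa V$. In the first case of the theorem, this derivative is positive for every unit $\theta$. In the second, it is negative for $\theta=v/\|v\|_2$. ∎

It remains to find the limit law of $V$.

**Lemma 2.6.** *Suppose that $m\to\infty$ and $m=o(n)$. Let $(\sigma,s)$ be independent of $h$, and let $s\in\{0,\pm1\}^n$ differ from $(\sigma_1,\dots,\sigma_n)$ in $o(n)$ places. Then $\|H^Ts\|_2^2/(mn)\to Q$ in distribution.*

**Proof.** The spectral theorem gives an orthogonal decomposition

$$\sigma_i=\sum_\omega c_\omega e^{\mathrm i\omega i}+r_i .$$

The sum runs over the atoms of $\mu$. The sequence $r$ is real, stationary and ergodic, and its spectral measure is the continuous part $\mu_c$ of $\mu$. Each $c_\omega$ is an eigenfunction of the shift. By ergodicity, $|c_\omega|^2=\mu(\{\omega\})$ almost surely.

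For any $u$ independent of $h$, we have $E\|H^Tu\|_2^2=mE\|u\|_2^2$. We may therefore replace $s$ by $u+r$, where $u_i=\sum_{\omega\in\mathcal A}c_\omega e^{\mathrm i\omega i}$ and $\mathcal A$ is a large finite symmetric set of atoms. This changes $H^Ts/\sqrt{mn}$ arbitrarily little in mean square. It suffices to show that

$$\frac{\|H^T(u+r)\|_2^2}{mn}\ \to\ \sum_{\omega\in\mathcal A}\mu(\{\omega\})g_\omega^2+\mu_c((-\pi,\pi]).$$

*The lines.* The $j$-th coordinate of $H^Tu$ is $\sum_tu_{t+m-j}h_t$, where $t$ runs from $1+j-m$ to $n+j-m$. Changing this range to $1\le t\le n$ alters at most $2m$ terms. So $H^Tu$ is within $O_P(m)=o_P(\sqrt{mn})$ of the vector $z$ given by

$$z_j=\sum_{\omega\in\mathcal A}c_\omega\hat h(\omega)e^{\mathrm i\omega(m-j)},\qquad\hat h(\omega)=\sum_{t=1}^nh_te^{\mathrm i\omega t}.$$

Sinusoids of distinct fixed frequencies are asymptotically orthogonal. Hence

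$$\frac{\|z\|_2^2}{mn}=\sum_{\omega\in\mathcal A}\mu(\{\omega\})\frac{|\hat h(\omega)|^2}n+o_P(1).$$

For the same reason, the variables $\hat h(\omega)/\sqrt n$ with $\omega\in\mathcal A\cap[0,\pi]$ converge to independent standard Gaussians. These are real at $0$ and $\pi$, and complex elsewhere. A pair $\pm\omega$ thus contributes $\mu(\{\omega\})\chi_2^2$, as required.

*The continuous part.* Let $d\mu_n=|\sum_{i=1}^nr_ie^{\mathrm i\omega i}|^2d\omega/(2\pi n)$. The ergodic theorem, applied to each Fourier coefficient, shows that $\mu_n\to\mu_c$ weakly almost surely. Given $r$, the vector $H^Tr$ is Gaussian with covariance $R'_{jk}=n\int e^{\mathrm i\omega(j-k)}d\mu_n$. Hence $\operatorname{tr}R'/(mn)\to\mu_c((-\pi,\pi])$. As in Wiener's lemma,

$$\frac{\|R'\|_F^2}{(mn)^2}=\iint\Big|\frac1m\sum_{j=1}^me^{\mathrm ij(\omega-\omega')}\Big|^2d\mu_n(\omega)\,d\mu_n(\omega')\to0 .$$

To see this, note that the integrand is at most $1$ and tends to $0$ uniformly outside any neighborhood of the diagonal. The diagonal is null for $\mu_c\times\mu_c$. The conditional variance of $\|H^Tr\|_2^2$ is $2\|R'\|_F^2$, so $\|H^Tr\|_2^2/(mn)\to\mu_c((-\pi,\pi])$ in probability.

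*The cross term.* The vector $z$ lies in a deterministic subspace of dimension at most $|\mathcal A|$. The projection of $H^Tr$ onto this subspace has conditional mean square at most $|\mathcal A|\,\|R'\|_F=o(mn)$. Thus $\langle z,H^Tr\rangle=o_P(mn)$. ∎

**Proof of Theorem 2.2.** Take $\delta=1/n$. The hypotheses give $\Delta=o(\sqrt{mn})=o(n_0)$. Put $Q_n=\|v\|_2^2/(mn)$. By Theorem 2.1, uniformly in $e$,

$$P\big(Q_n\le c^2-o(1)\big)-\tfrac1n\ \le\ P(\text{success})\ \le\ P\big(Q_n\le c^2+o(1)\big)+\tfrac1n .$$

Part (a) follows from Lemma 2.6. If $\mu$ has an atom, then $Q$ has a continuous distribution with unbounded support. Otherwise $Q=1$.

For (b) we use a theorem of Székely and Bakirov [19]. If $Q'$ is a positive semidefinite quadratic form in centered Gaussian variables with $EQ'=1$, then $P(Q'\le u)\ge P(g^2\le u)$ for all $u\ge1.54$. For every $e$, the variable $Q_n$ is such a form multiplied by a constant at most $1$. This gives the lower bound $2\Phi(c)-1-o(1)$. For $\sigma_i\equiv1$ we have $Q=g^2$, so part (a) shows that the bound is attained. ∎

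For independent Gaussian entries, any fixed fraction $\beta<1$ of outliers is corrected with probability tending to $1$, even when $m$ is a small multiple of $n$ [3]. For Toeplitz matrices this fails at every positive fraction.

**Theorem 2.7.** *Let $0<\beta<1$ and $m/n\to\gamma_0>0$. Let $e_i>0$ for $i\le\beta n$, and $e_i=0$ otherwise. Then the probability that $x$ is not a solution of (1.2) stays bounded away from $0$ as $n\to\infty$.*

**Proof.** Take $z=n^{-1/2}\mathbf 1$. By Donsker's theorem, $(Hz)_{\lceil un\rceil}$ converges as a process to $Y(u)=B(u+\gamma_0)-B(u)$, where $B$ is a Brownian motion. The derivative of the objective at $x$ in the direction $z$, divided by $n$, therefore converges in law to $\int_\beta^1|Y|-\int_0^\beta Y$.

Choose a continuous $f\ge0$ that is supported in $(0,\beta)$ and is not identically zero. Define a path by $B=0$ on $[0,\gamma_0]$ and $B(u+\gamma_0)=B(u)+f(u)$. The limiting functional is negative on a neighborhood of this path, and that neighborhood has positive Wiener measure. ∎

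## 3. With Outliers and Noises Together

We now allow an arbitrary disturbance. The function $N$ is continuous and nondecreasing on $[0,\infty]$, with $N(\infty)=n$. It is strictly increasing unless $d=0$.

**Theorem 3.1.** *Let $n\ge m\ge1$, $d\in\mathbb R^n$ and $0<\epsilon<1$, and put $D=C\epsilon^{-3}L^3\Delta$. With probability at least $1-\delta$, every solution $\hat x=x+t\theta$ of (1.2), where $t\ge0$ and $\|\theta\|_2=1$, satisfies*

$$V\le(1+\epsilon)N(t)+D,\tag{3.1}$$

$$\sqrt{\pi/2}\,\langle v,\theta\rangle\ge(1-\epsilon)N(t)-D\qquad\text{if }t>0.\tag{3.2}$$

*Consequently, let $n\to\infty$ with $m\le n/(\log n)^\nu$ for some fixed $\nu>2$. Then (1.3) holds for every sequence of disturbances, and*

$$\hat x-x=\|\hat x-x\|_2\Big(\frac v{\|v\|_2}+o_P(1)\Big).\tag{3.3}$$

The last $o_P(1)$ is in Euclidean norm, and $v/\|v\|_2$ is read as $0$ if $v=0$.

We will bound the optimality conditions of (1.2) by two sums. For $t\in[0,\infty]$, put $\tau_i=|d_i|/t$, with $\tau_i=0$ whenever $d_i=0$. Let

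$$f_1(a,\tau)=a\,1_{\{a\ge\tau\}},\qquad f_2(a,\tau)=(a-\tau)_+ ,$$

both being $0$ when $\tau=\infty$. With $a=H\theta$, define for $r=1,2$

$$F_r(t,\theta)=\sum_i\big[(1+s_i)f_r(a_i,\tau_i)+(1-s_i)f_r(-a_i,\tau_i)\big],\qquad G_r(t)=2\sum_iEf_r(g,\tau_i).$$

Direct integration gives $G_1(t)=\kappa N(t)$.

**Lemma 3.2.** *With probability at least $1-\delta$, for $r=1,2$, all $t\in[0,\infty]$ and all unit $\theta$,*

$$|F_r(t,\theta)-G_r(t)|\le\epsilon N(t)+C\epsilon^{-3}L^3\Delta .$$

**Proof.** It is enough to obtain $C\epsilon N(t)$ in place of $\epsilon N(t)$. Put $\eta=\epsilon/(2L)$ and $\lambda=1+\eta$.

*A pointwise inequality.* For all real $a,b$ and all $\tau\ge0$,

$$f_r(a,\tau)\le f_r(\lambda b,\tau)+\eta\,1_{\{\tau\le1\}}+4\eta^{-3}(a-b)^2.\tag{3.4}$$

The function $f_r$ is nonnegative and nondecreasing in its first argument. So (3.4) is clear if $a\le\lambda b$ or $f_r(a,\tau)=0$. Otherwise we have $a\ge\tau$, $a>0$, $f_r(a,\tau)\le a$ and $a-b\ge\eta a/2$. If $a\le\eta$, the middle term of (3.4) suffices. If $a>\eta$, then $a\le a^2/\eta\le4\eta^{-3}(a-b)^2$.

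*The effect of dilation.* By Jensen's inequality and $\lambda^{-2}\ge1-2\eta$,

$$N(\lambda t)\le n\big(N(t)/n\big)^{1-2\eta}\le(N(t)+m)(n/m)^{2\eta}\le e^\epsilon(N(t)+m).\tag{3.5}$$

Let $G_r^\pm(t)=2\sum_iEf_r(\lambda^{\pm1}g,\tau_i)$. Both $f_2$ and $f_1-f_2=\tau1_{\{a\ge\tau\}}$ are nondecreasing in $a$ and vanish for $a<0$. Hence $G_r^-\le G_r\le G_r^+$, and

$$G_r^+-G_r^-\le G_1^+-G_1^-=\kappa\big[\lambda N(\lambda t)-\lambda^{-1}N(t/\lambda)\big]\le C\epsilon N(t)+Cm .$$

The last step uses (3.5) at $t$ and at $t/\lambda$.

*A fixed $t$.* Take $\mathcal E$, $\theta(h)$ and $X$ as in Lemma 2.5. For an upper bound on $F_r$, apply (3.4) to the pairs $\pm(a_i,X_i)$. For a lower bound, apply it to the pairs $\pm(X_i/\lambda,a_i/\lambda)$. At most $2N(t)$ indices have $\tau_i\le1$. We obtain

$$\big|E[F_r(t,\theta(h))\mid\mathcal E]-G_r(t)\big|\le C\epsilon N(t)+C\eta^{-3}m\big(L^2+\log(n/q)\big).$$

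By the conditioning argument, the same bound holds for $|F_r(t,\theta)-G_r(t)|$, for all $\theta$ and both $r$, with probability at least $1-4q$.

*All $t$.* The functions $F_r$, $G_r$ and $N$ are nondecreasing in $t$. The function $N+G_2$ is continuous, with values in $[0,2n]$. Choose at most $3n$ points, including $0$ and $\infty$, so that $N+G_2$ increases by at most $1$ between neighbors. Take a union bound over these points with $q=\delta/(12n)$. Monotonicity extends the estimate to every $t$, at the cost of an additive constant. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma 3.2, applied with $\kappa\epsilon/3$ in place of $\epsilon$. Put $a=H\theta$, so that the residual at $\hat x$ is $d-ta$.

By optimality there is $u\in[-1,1]^n$ with $H^Tu=0$ and $u_i=\operatorname{sign}(d_i-ta_i)$ whenever $d_i\ne ta_i$. Thus $v=H^T(s-u)$. For $d_i\ne0$, write $s_i-u_i=c_is_i$. Then $0\le c_i\le2$. Moreover, $c_i=0$ if $s_ia_i<\tau_i$, and $c_i=2$ if $s_ia_i>\tau_i$.

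Suppose that $t>0$, and consider $\langle v,\theta\rangle=\sum_i(s_i-u_i)a_i$. An index with $d_i=0$ contributes $|a_i|$. Any other index contributes at least $2s_ia_i1_{\{s_ia_i>\tau_i\}}$. Hence $\langle v,\theta\rangle\ge F_1(t',\theta)$ for all $t'<t$. Applying Lemma 3.2 and letting $t'\uparrow t$ proves (3.2).

For (3.1) we may assume $v\ne0$. Put $\theta'=v/\|v\|_2$ and $b=H\theta'$, so that $\|v\|_2=\sum_i(s_i-u_i)b_i$. An index with $d_i=0$ contributes at most $|b_i|$. Any other index contributes $0$ if $t=0$. If $t>0$, it contributes

$$c_is_ib_i\le2\tau_i1_{\{s_ia_i\ge\tau_i\}}+2(s_ib_i-\tau_i)_+ .$$

Summing over $i$ gives

$$\|v\|_2\le F_1(t,\theta)-F_2(t,\theta)+F_2(t,\theta').$$

Apply Lemma 3.2 to the three terms. The two copies of $G_2(t)$ cancel, and (3.1) follows.

For the asymptotic statements, take $\delta=1/n$. Since $\log n\le(n/m)^{1/\nu}$ and $\nu>2$, we have $L^3\Delta=o(\sqrt{mn})$. Let $\epsilon\to0$ so slowly that $D=o(\sqrt{mn})$.

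Put $Z=\max\{n_0,V\}$. We claim that $D=o_P(Z)$. This is clear if $n_0\ge n/2$. Otherwise $EV^2\ge\pi mn/4$. The variable $Q'=V^2/EV^2$ is a weighted sum of $\chi_1^2$ variables with weights summing to $1$. It therefore satisfies $Ee^{-Q'/(2\zeta)}\le(1+1/\zeta)^{-1/2}$ for $\zeta>0$. Markov's inequality gives

$$P(V^2\le\zeta\,EV^2)\le2\sqrt\zeta,\tag{3.6}$$

which proves the claim.

By (3.1) and $N(t)\ge n_0$, we have $N(t)\ge(Z-D)/(1+\epsilon)$. If $t=0$, then $N(t)=n_0\le Z$. If $t>0$, then (3.2) gives $N(t)\le(Z+D)/(1-\epsilon)$. This proves (1.3).

Finally, for $t>0$, (3.2) now gives $\langle v,\theta\rangle\ge(1-o_P(1))\kappa Z$. Since $\kappa Z\ge\|v\|_2$, this proves (3.3). ∎

For fixed $m$, we can now replace the sufficient condition in Theorem 3.1 of [1] by an exact one.

**Corollary 3.3.** *Let $m$ be fixed and let $d$ be deterministic, possibly depending on $n$. Then $\hat x\to x$ in probability if and only if*

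$$\frac1{\sqrt n}\sum_{i=1}^ne^{-d_i^2/(2t^2)}\to\infty\qquad\text{for every }t>0 .$$

**Proof.** Take $\epsilon=1/2$ and $\delta=1/n$, so that $D=o(\sqrt n)$. If $\|\hat x-x\|_2\ge t>0$, then (3.2) gives $N(t)\le2(V+D)$. The right side is $O_P(\sqrt n)$, which proves sufficiency.

Conversely, suppose that $N(t)\le A\sqrt n$ along a subsequence, for some $t>0$ and $A>0$. Then $n_0=o(n)$. Since $v_1$ is $N(0,n-n_0)$, the event $V>3A\sqrt n$ has probability bounded away from $0$. On this event, (3.1) forces $\|\hat x-x\|_2>t$ for large $n$. ∎

Thus no entry of the disturbance needs to be small. It suffices that a positive fraction of the $|d_i|$ be $o(\sqrt{\log n})$. In particular, (1.2) is consistent under *every* i.i.d. noise distribution, together with any given outliers of fraction $\beta<1$.

The scale $\sqrt{\log n}$ cannot be increased. If all $|d_i|$ equal $a>0$, then (1.3) and (3.6) give

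$$\|\hat x-x\|_2=(1+o_P(1))\,\frac a{\sqrt{\log(n/m)}} .$$

We next determine the convergence rates.

**Corollary 3.4.** *Let the $d_i$ be i.i.d., with $P(|d_i|\le u)\sim Au^\alpha$ as $u\downarrow0$, where $A,\alpha>0$. Put $\bar s=E\operatorname{sign}(d_i)$ and $A_\alpha=A\,2^{\alpha/2}\Gamma(1+\alpha/2)$. If $m\le n/(\log n)^\nu$ with $\nu>2$, then*

$$\hat x-x=\Big(\frac V{A_\alpha n}\Big)^{1/\alpha}\Big(\frac v{\|v\|_2}+o_P(1)\Big).$$

*For fixed $m$, the vector $v/\sqrt n$ converges in law to a centered Gaussian with covariance $(1-\bar s^2)I+\bar s^2\mathbf 1\mathbf 1^T$. For $m\to\infty$,*

$$\Big(\frac nm\Big)^{\frac1{2\alpha}}\|\hat x-x\|_2\ \to\ \Big(\frac{\pi\,(1-\bar s^2+\bar s^2g^2)}{2A_\alpha^2}\Big)^{\frac1{2\alpha}}\qquad\text{in law.}$$

**Proof.** Integration by parts and dominated convergence give, as $t\downarrow0$,

$$Ee^{-d_i^2/(2t^2)}=\int_0^\infty P(|d_i|\le tu)\,ue^{-u^2/2}du\sim A_\alpha t^\alpha .$$

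Let $t_n=(m/n)^{1/(2\alpha)}$. The variance of $N(ut_n)$ is at most its mean. Hence $N(ut_n)/\sqrt{mn}\to A_\alpha u^\alpha$ in probability for each $u>0$. By monotonicity, the convergence is locally uniform in $u$.

Here $n_0=0$ almost surely. By Markov's inequality and (3.6), $V/\sqrt{mn}$ is tight in $(0,\infty)$. The first claim follows by applying Theorem 3.1 conditionally on $d$ and inverting $N$.

For fixed $m$, the law of large numbers gives the stated limit of the covariance $R/n$. For $m\to\infty$, use Lemma 2.6. The only possible spectral line of i.i.d. signs is at $0$, and it has mass $\bar s^2$. ∎

Positive noise without outliers has $\bar s=1$. The limiting covariance then has rank one, so the error is asymptotically a multiple of $\mathbf 1$. For fixed $m$, every difference $x_j-x_k$ is therefore estimated at a strictly faster rate than $x_j$ itself. This cannot happen with independent Gaussian entries, where the error is isotropic.

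## 4. Numerical Evaluations

The numbers in this section are evaluations of the limit formulas, not simulations. The table gives the limiting probability of success from Theorem 2.2, with $c\sqrt{\pi mn/2}$ clean outputs.

| Outlier signs | $Q$ | $c=0.5$ | $c=0.9$ | $c=1.5$ | $c=2$ |
|---|---|---|---|---|---|
| No spectral lines | $1$ | 0 | 0 | 1 | 1 |
| I.i.d., positive with probability $3/4$ | $(3+g^2)/4$ | 0 | 0.376 | 0.986 | 0.9997 |
| Periodic, $++--$ | $\chi_2^2/2$ | 0.221 | 0.555 | 0.895 | 0.982 |
| All positive | $g^2$ | 0.383 | 0.632 | 0.866 | 0.954 |

A matrix with independent Gaussian entries follows the first row for every sign pattern. Spectral lines can thus help below the usual threshold, and they always hurt above it. By Theorem 2.2(b), a success probability of $95\%$ for each outlier pattern requires asymptotically $1.96$ times as many clean outputs as with independent entries.

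We finally return to the experiment in [1]. It takes $m=5$, adds $N(0,100)$ outliers to half of the outputs, and compares three noise distributions of unit energy. We model each output as an outlier independently with probability $1/2$. Corollary 3.4 then gives the following values.

| Noise | $EN(t)/n$ for small $t$ | Root mean square of the limit law of $\sqrt n\,\lVert\hat x-x\rVert_2$ |
|---|---|---|
| Exponential | $0.936\,t$ | 2.99 |
| Gaussian | $0.550\,t$ | 5.10 |
| Gamma, shape 2 | $0.0498\,t+3t^2$ | 56.3 |

This is the ordering reported in [1]. All three errors are eventually of order $n^{-1/2}$. Without outliers, the error under Gamma noise would be of order $n^{-1/4}$. The outliers *improve* this rate, because they occasionally cancel the noise. The two terms in the last row become equal near $t=0.017$, which corresponds to $n\approx3\times10^6$.

Two questions remain open. We have not shown that Theorem 2.2 holds for all $m=o(n)$, since our proof loses a factor $\log^2n$. Lemma 2.5 also uses the Gaussian input in an essential way, so binary inputs would need another argument.
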